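\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathscr A}
\newcommand{\LL}{\mathscr L}
\newcommand{\HH}{\mathscr H}
\newcommand{\G}{\mathscr G}
\newcommand{\TT}{\mathscr T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\uJ}{\underline J}
\newcommand{\ug}{\underline g}

\begin{document}
\title{Sharp Rates of Policy Iteration for Optimally Stopping Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the entropy-regularized policy iteration of \cite{DSXZ} solves an optimal stopping problem with horizon $T$ and penalty factor $K$. Their error bound is a multiple of $(2KT)^n/n!$, which is informative only once the number of steps $n$ is of order $KT$. We prove that $n$ steps multiply the initial error by at most $(1-e^{-KT/n})^n$, and that this factor is the exact worst case for every $n$, $K$, $T$ and temperature. We then show that the same algorithm is quadratically faster, up to logarithms, for time-homogeneous, uniformly elliptic problems with bounded coefficients. For smooth payoffs in dimension $d$, and for the American put, $O(\sqrt{dKT\log K})$ steps from any initial policy reduce the error to $O(1/K)$, the order of the penalty error. This count is optimal in both $K$ and $d$ up to a factor $(\log K)^{3/2}$.

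\medskip\noindent\textbf{Keywords:} Optimal stopping, reinforcement learning, policy iteration, penalty method, American options.
\end{abstract}

\section{Introduction}

Deciding when to exercise an option or to abandon a project leads to a free-boundary problem. Such problems are hard to solve in high dimensions, and cannot even be written down when the model is unknown. Evaluating a \emph{given} stopping rule is much easier, since it is a linear problem that can be handled with sample paths. Policy iteration exploits this by alternating evaluation with an explicit improvement step. Its cost is the number of evaluations it needs.

\cite{DSXZ} develop such a method within the continuous-time reinforcement learning (RL) framework of \cite{WZZ}. They penalize the variational inequality with a large factor $K$, randomize the resulting stop-or-continue decision, and reward its entropy at a temperature $\lambda$. Their Theorem 3.2 states that, for a bounded payoff $g$, the values $J^n$ of the successive policies approach the optimal exploratory value $v$ at the rate
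\begin{equation}\label{old}
\|v-J^{n+1}\|_\infty\le\frac{(2KT)^n}{n!}\,2\big[(K\|g\|_\infty+\lambda\log2)T+\|g\|_\infty\big].
\end{equation}
The decay is eventually very fast, but it sets in only after about $2eKT$ steps. Since the penalty error is of order $1/K$, the factor $K$ has to be large, and this waiting period dominates the cost. Two questions arise: how long is the wait in the worst case, and is it shorter for problems such as option pricing?

This paper answers both, without changing the algorithm. Theorem \ref{thm:exact} shows that
\[
\|v-J^n\|_\infty\le\big(1-e^{-KT/n}\big)^n\|v-J^0\|_\infty,
\]
and that the factor cannot be lowered for any value of the parameters. The worst-case wait is therefore $(1+o(1))KT/\log(KT)$. Theorem \ref{thm:sqrt} treats problems whose data do not depend on time. There the error decays like $\exp(-cn^2/(dKT))$ with an absolute constant $c$, up to a polynomial prefactor and a term of the size of the penalty error. The wait drops to $O(\sqrt{dKT\log K})$. Theorem \ref{thm:lower} shows that the exponent $1/2$ is right for the American put, that the factor $\sqrt d$ is necessary, and that time homogeneity cannot be dropped.

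The closest results besides \eqref{old} concern other regularizations of the same problem. \cite{Dong} and \cite{CFLa,CFLb} prove factorial bounds of the form $(CT)^n/n!$. For intensities capped at $K$, Theorem 3.2 of \cite{CFLa} has $C=K$, so its waiting period is still of order $KT$. The recent preprint \cite{ICPI} changes the algorithm by raising the cap $K_n$ at each step, and obtains convergence when $K_n\to\infty$ and $\sum_n1/K_n=\infty$. Our analysis departs from the factorial estimates in three ways. First, they charge every step the full Lipschitz constant of the penalty. We charge a step only for the decrease it makes in the stopping intensity, and these decreases sum to at most $K$. Second, we compare the iteration with an auxiliary one that is monotone in time. Finally, we prove a dimension-free inequality for Feynman--Kac semigroups, which is the source of the square root.

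Another line of work views policy iteration as Newton's method, following \cite{PB}. Quadratic convergence is known for several smooth control problems \citep{Cen,MWZ,Gomes}. For the penalized obstacle problem, see \cite{FV} on monotone convergence and \cite{IK} on superlinear convergence at a fixed penalty. Our concern is the time needed to enter the fast regime. For unpenalized problems on a grid, \cite{RW} show that the exercise boundary of the put moves by at most one node per iteration; see also \cite{PH}. Our lower bounds in Section \ref{sec:lower} adapt that idea to the continuum. Active-set and accelerated methods for static problems with a symmetric matrix are studied by \cite{WY} and \cite{Zhou}. A square-root gain from symmetry is a familiar theme in that setting, whereas a finite-horizon problem is not symmetric in the time variable.

Section \ref{sec:setup} recalls the formulation and the algorithm. Section \ref{sec:rates} presents the convergence rates, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:concl} some conclusions. Proofs are collected in the appendix.

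\section{Exploratory optimal stopping in finite time horizon}\label{sec:setup}

Let $X$ be the $\R^d$-valued diffusion
\[
\mathrm dX_t=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,
\]
with generator $\LL$, whose coefficients are continuous in $t$ and uniformly Lipschitz in $x$. Fix $T>0$, a discount rate $\rho\ge0$ and a bounded Borel payoff $g$. The optimal stopping value is
\[
v^{\rm os}(t,x)=\sup_{\tau\in[t,T]}\E_{t,x}\big[e^{-\rho(\tau-t)}g(\tau,X_\tau)\big].
\]
The bound \eqref{old} concerns $\rho=0$; we allow discounting in order to cover options. From now on $\|\cdot\|$ is the supremum norm and $\|\cdot\|_2$ is the norm of $L^2(\R^d)$.

\subsection{RL formulation}

Let $K,\lambda>0$. A policy is a Borel function $\pi:[0,T]\times\R^d\to[0,1]$. Put $\HH(\pi)=\pi\log\pi+(1-\pi)\log(1-\pi)\in[-\log2,0]$. The value of $\pi$ is
\begin{equation}\label{J}
J^\pi(t,x)=\E_{t,x}\Big[\int_t^T\Lambda_s\big(K\pi g-\lambda\HH(\pi)\big)(s,X_s)\dd s+\Lambda_Tg(T,X_T)\Big],
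\end{equation}
where $\Lambda_s=\exp(-\int_t^s(\rho+K\pi(r,X_r))\dd r)$. In particular,
\begin{equation}\label{apriori}
-\|g\|\le J^\pi\le\|g\|+\lambda T\log2 .
\end{equation}

To avoid regularity questions, we read the operator $\A=-\partial_t-\LL+\rho$ in the mild sense. For bounded Borel functions $u$ and $f$, the equation $\A u=f$ means that
\[
u(t,x)=\E_{t,x}\Big[\int_t^Te^{-\rho(s-t)}f(s,X_s)\dd s+e^{-\rho(T-t)}u(T,X_T)\Big]\quad\text{for all }(t,x),
\]
and $\A u\le f$ means that $\A u=\tilde f$ for some $\tilde f\le f$. Let $q\ge0$ be bounded and Borel. By the Feynman--Kac formula, $(\A+q)u=f$ is equivalent to the same representation with the discount rate $\rho+q(r,X_r)$. Hence $(\A+q)u\ge0$ and $u(T,\cdot)\ge0$ imply $u\ge0$. We call this the maximum principle.

Set
\[
H(\pi,z)=K\pi z-\lambda\HH(\pi),\qquad F(z)=\max_{\pi\in[0,1]}H(\pi,z)=\lambda\log\big(1+e^{Kz/\lambda}\big).
\]
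The function $F$ is convex, $0<F'<K$, and the maximizer is $F'(z)/K$. Formula \eqref{J} says that $\A J^\pi=H(\pi,g-J^\pi)$. Since $F$ is Lipschitz, Picard iteration gives a unique bounded solution of
\begin{equation}\label{hjb}
\A v=F(g-v),\qquad v(T,\cdot)=g(T,\cdot).
\end{equation}
We have $(\A+K\pi)(v-J^\pi)\ge0$, with equality for $\pi=F'(g-v)/K$. Thus $v=\max_\pi J^\pi$ is the optimal exploratory value, denoted by $v^{\boldsymbol\Pi}$ in \cite{DSXZ}.

\subsection{Policy iteration}

Starting from any policy $\pi^0$, the algorithm of \cite{DSXZ} sets
\begin{equation}\label{PI}
J^n=J^{\pi^n},\qquad\pi^{n+1}=\G J^n,\qquad\text{where}\quad\G u=\frac{F'(g-u)}K=\frac1{1+e^{K(u-g)/\lambda}} .
\end{equation}
For $n\ge0$, define the error and the residual
\[
E_n=v-J^n\ge0,\qquad r_n=F(g-J^n)-H(\pi^n,g-J^n)\ge0 .
\]
For $n\ge1$, define the gain, the stopping intensity and its decrease
\[
D_n=J^n-J^{n-1},\qquad q_n=K\pi^n,\qquad p_n=q_n-q_{n+1}.
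\]

\begin{lemma}\label{lem:basic}
For $n\ge1$ we have $D_n\ge0$, $0\le p_n\le q_n$ and $\sum_{j\ge1}p_j\le K$. Moreover,
\begin{equation}\label{basic}
(\A+q_n)D_n=r_{n-1},\qquad r_n\le p_nD_n,\qquad\A E_n\le r_n .
\end{equation}
The same holds if the terminal value $g(T,\cdot)$ in \eqref{J} and \eqref{hjb} is replaced by another bounded Borel function.
\end{lemma}

The inequality $D_n\ge0$ is the policy improvement theorem of \cite{DSXZ}. What matters below is that $p_n$, rather than $K$, appears in \eqref{basic}.

\section{Convergence rates of policy iteration}\label{sec:rates}

\subsection{The exact worst case}

\begin{theorem}[Exact convergence rate]\label{thm:exact}
For every initial policy and every $n\ge1$,
\begin{equation}\label{exact}
0\le v(t,x)-J^n(t,x)\le\big(1-e^{-K(T-t)/n}\big)^n\,\|v-J^0\| .
\end{equation}
If $\rho=0$, then for every diffusion $X$, all $K,T,\lambda>0$ and every $n\ge1$,
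\begin{equation}\label{sharp}
\sup_{g,\pi^0}\frac{\|v-J^n\|}{\|v-J^0\|}=\big(1-e^{-KT/n}\big)^n ,
\end{equation}
where the supremum is over payoffs and initial policies with $J^0\ne v$. It is unchanged if $g$ is required to be smooth and independent of $x$.
\end{theorem}

By \eqref{apriori}, $\|v-J^0\|\le2\|g\|+\lambda T\log2$. As $1-e^{-y}\le y$, the bound \eqref{exact} is at most $n!/(2n)^n$ times the right side of \eqref{old}. The gain is much larger for $n<KT$. For instance, the high-dimensional experiments of \cite{DSXZ} use $KT=100$. Then $(2KT)^n/n!>1$ for all $1\le n\le500$, while the factor in \eqref{sharp} is below $10^{-3}$ at $n=50$.

The factor decreases in $n$. If $N=KT\to\infty$ and $n\sim cN/\log N$, its logarithm is $-N^{1-1/c+o(1)}$. So the worst-case number of steps needed to multiply the error by a fixed $\varepsilon\in(0,1)$, or by a fixed negative power of $KT$, is $(1+o(1))KT/\log(KT)$.

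The proof of \eqref{exact} uses only that $F$ is convex with $0\le F'\le K$. It therefore also covers the scheme of \cite{CFLa} for bounded Markovian payoffs, started from the value of a policy.

\subsection{Time-homogeneous problems}

In this subsection we assume:
\begin{itemize}
\item[(H)] $b$, $\sigma$ and $g$ do not depend on $t$; $b$ and $\sigma$ are bounded; and $\sigma\sigma'\ge\nu I$ for some $\nu>0$.
\end{itemize}
This includes nondegenerate Black--Scholes markets in logarithmic coordinates. The regularity of the payoff enters through
\[
\kappa=\sup_{s>0,\,x}\frac{\big(g(x)-e^{-\rho s}\E_{0,x}[g(X_s)]\big)^+}{s}\in[0,\infty],\qquad
\bar g(x)=\E_{0,x}\int_0^\infty Ke^{-(K+\rho)s}g(X_s)\dd s,
\]
and
\[
\omega_K=\min\{\kappa/K,\ 2\|g-\bar g\|\}.
\]
If $g\in C_b^2$, It\^o's formula gives $\kappa\le\|(\LL g-\rho g)^-\|$, so $\omega_K=O(1/K)$. The put also has $\kappa<\infty$; see Section \ref{sec:lower}. If $g$ is only Lipschitz, then $\omega_K=O(K^{-1/2})$, because $\E_{0,x}|X_s-x|\le C(s+\sqrt s)$.

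\begin{theorem}[Square-root law]\label{thm:sqrt}
Assume \emph{(H)}. There is a constant $C$, depending only on $d$, $T$, $\nu$, $\|b\|$, $\|\sigma\|$ and the Lipschitz constant of $\sigma$, such that for all $K,\lambda>0$, every initial policy and all $1\le n\le KT$,
\begin{equation}\label{sqrt}
\|v-J^{n+1}\|\le\omega_K+CK\big(K\|g\|+\lambda\big)\exp\Big(-\frac{n^2}{400(d+4)KT}\Big).
\end{equation}
\end{theorem}

Two lemmas carry the proof. The first places beneath $(J^n)$ a sequence that is monotone in time. It relies on an order-preserving property of Newton steps, whose analogue for polynomial systems is used by \cite{EKL}.

\begin{lemma}\label{lem:mono}
Assume \emph{(H)}. There is a bounded Borel function $\ug\le g$ with the following property. Let $\underline v$ and $\uJ^n$ be defined by \eqref{hjb} and \eqref{PI} with terminal value $\ug$ and initial policy $\underline\pi^0\equiv1$. Then, for all $n\ge0$, $\uJ^n$ is nonincreasing in $t$, and
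\[
v-J^{n+1}\le\omega_K+\underline v-\uJ^n .
\]
\end{lemma}

Monotonicity allows us to freeze the time variable in the stopping intensities. The second lemma then bounds the sum of all later residuals by the current one.

\begin{lemma}\label{lem:op}
Let $A$ be a nonnegative self-adjoint operator on $L^2(\R^d)$ whose semigroup preserves positivity. Let $K\ge q_1\ge q_2\ge\dots\ge0$ be measurable functions on $\R^d$. Then, for all $u>0$ and $0\le\phi\in L^2$,
\[
\Big\|\sum_{j\ge1}(q_j-q_{j+1})\,e^{-u(A+q_j)}\phi\Big\|_2\le e\sqrt{\frac{2K}u}\,\|\phi\|_2 .
\]
\end{lemma}

The obvious bound is $K\|\phi\|_2$. The improvement was suggested by the classical $n^{-1/2}$ bound on the probability that a symmetric random walk stays positive, proved by splitting the path at its maximum \citep[see][]{Peres}. A telescoping sum of resolvents takes the place of that splitting.

At a fixed temperature, an error of order $1/K$ is within a bounded number of steps of the quadratic regime of Newton's method. This removes the term $\omega_K$.

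\begin{corollary}\label{cor}
Assume \emph{(H)} and $\kappa<\infty$, and let $N_K=1+\lceil40\sqrt{(d+4)KT\log K}\,\rceil$. There is $K_0$ such that, for all $K\ge K_0$, $0<\lambda\le K$ and all initial policies,
\[
\|v-J^{N_K}\|\le\frac{\kappa+1}K,
\]
and, for all integers $k\ge0$,
\[
\|v-J^n\|\le\frac{2\lambda}K\,2^{-2^k}\qquad\text{whenever }n\ge N_K+\lceil2(\kappa+1)/\lambda\rceil+k .
\]
\end{corollary}

Theorem 2.5 of \cite{DSXZ} gives $-\lambda T\log2\le v^{\rm os}-v\le C/K$ whenever the penalty error is at most $C/K$. To approximate $v^{\rm os}$ within $\varepsilon$, one thus takes $K$ of order $1/\varepsilon$ and $\lambda$ of order $\varepsilon$. The bound \eqref{old} then calls for a number of policy evaluations of order $1/\varepsilon$. Corollary \ref{cor} shows that $O(\sqrt{\varepsilon^{-1}\log(1/\varepsilon)})$ suffice.

\section{Lower bounds: American puts and high-dimensional examples}\label{sec:lower}

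The extremal payoffs in \eqref{sharp} depend on $K$. We now fix the problem and let only $K$ grow.

For the American put with strike $\Gamma$, let $X$ be the logarithm of the stock price, so that $\sigma>0$ is constant, $b=\rho-\sigma^2/2$ and $g(x)=(\Gamma-e^x)^+$. Jensen's inequality gives
\[
e^{-\rho s}\E_{0,x}[g(X_s)]\ge(\Gamma e^{-\rho s}-e^x)^+\ge g(x)-\rho\Gamma s .
\]
Hence (H) holds with $\kappa\le\rho\Gamma$, and Corollary \ref{cor} applies.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $T,\lambda_0>0$ and start from the fair coin $\pi^0\equiv1/2$. In each case below, the conclusion holds for all sufficiently large $K$, uniformly in $\lambda\in(0,\lambda_0]$.
\begin{itemize}
\item[(a)] For the American put with $\rho\Gamma>\lambda_0\log2$, there is $c>0$ such that $\|v-J^n\|\ge c$ whenever $n+1\le c\sqrt K/\log K$.
\item[(b)] Let $\rho=0$ and let $X$ be a standard Brownian motion in $\R^d$. There is $g\in C_b^\infty(\R^d)$ such that $\|v-J^n\|\ge1$ whenever $n+1<\sqrt{dKT}/(16\log K)$.
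\item[(c)] Let $\rho=0$ and let $X$ be arbitrary. There is a smooth payoff $g=g(t)$ such that $\|v-J^n\|\ge1$ whenever $n+1\le KT/(8\log K)$.
\end{itemize}
\end{theorem}

The condition in (a) holds for the benchmark of \cite{DSXZ}, where $\rho\Gamma=2.4$ and $\lambda=1$. For that option, the number of steps needed to reach the accuracy $(\kappa+1)/K$ is therefore $K^{1/2+o(1)}$. By (b), in every dimension $N_K$ is within an absolute multiple of $(\log K)^{3/2}$ of the worst case. By (c), the square-root law fails for time-dependent payoffs.

The mechanism is the same in all three cases. A policy that wrongly stops in some region kills the paths that would reveal the value of waiting. The mistake is corrected only in a boundary layer, whose width is about $K^{-1/2}$ in space and $K^{-1}$ in time.

\section{Conclusions}\label{sec:concl}

We have found the exact worst-case rate of the policy iteration of \cite{DSXZ}, and shown that time homogeneity reduces its iteration count from $K^{1-o(1)}$ to $K^{1/2+o(1)}$.

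Like \eqref{old}, our results assume exact policy evaluation, so they do not account for sampling, time discretization or function approximation. The constants in Theorem \ref{thm:sqrt} are not optimized, and at moderate $K$ Theorem \ref{thm:exact} is the useful bound. It remains open to close the gap of $(\log K)^{3/2}$ in the time-homogeneous case, and to treat Dynkin games, where convexity is lost.

\appendix
\section{Proofs of statements}

\subsection{Proof of Lemma \ref{lem:basic}}

Write $z_n=g-J^n$, so that $\A J^n=F(z_n)-r_n$ for $n\ge0$. For $n\ge1$ we have $q_n=F'(z_{n-1})$ and
\[
\A J^n=H(\pi^n,z_n)=F(z_{n-1})-q_nD_n .
\]
Subtracting $\A J^{n-1}=F(z_{n-1})-r_{n-1}$ gives $(\A+q_n)D_n=r_{n-1}$. Since $D_n(T,\cdot)=0$, we get $D_n\ge0$. As $F'$ is increasing, $K\ge q_1\ge q_2\ge\dots\ge0$, which proves the claims on $p_n$. Convexity gives $F(z_{n-1})\ge F(z_n)+q_{n+1}D_n$, so
\[
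r_n=F(z_n)-F(z_{n-1})+q_nD_n\le p_nD_n .
\]
Finally, $\A E_n=F(g-v)-F(z_n)+r_n\le r_n$, because $F$ is increasing and $v\ge J^n$. We used only that $v$ and all the $J^n$ share the same terminal value. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

\emph{Upper bound.} As $D_n=E_{n-1}-E_n$, \eqref{basic} yields $(\A+p_n)E_n\le p_nE_{n-1}$. Dropping the discount factor, we obtain
\begin{equation}\label{onestep}
E_n(t,x)\le\E_{t,x}\int_t^Tp_n(s,X_s)\,e^{-\int_t^sp_n(r,X_r)\dd r}E_{n-1}(s,X_s)\dd s .
\end{equation}
Let $I_j(t)=\int_t^Tp_j(s,X_s)\dd s$. We claim that
\[
E_n(t,x)\le\|E_0\|\;\E_{t,x}\prod_{j=1}^n\big(1-e^{-I_j(t)}\big).
\]
This is trivial for $n=0$. For the induction step, insert the bound for $n-1$ into \eqref{onestep} and apply the Markov property. Replace each $I_j(s)$, $j<n$, by the larger quantity $I_j(t)$. The remaining integral over $s$ equals $1-e^{-I_n(t)}$, which proves the claim.

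On every path, $\sum_jI_j(t)\le K(T-t)$. The arithmetic--geometric mean inequality and the concavity of $1-e^{-y}$ give
\[
\prod_{j=1}^n\big(1-e^{-I_j(t)}\big)\le\Big(\frac1n\sum_{j=1}^n\big(1-e^{-I_j(t)}\big)\Big)^n\le\big(1-e^{-K(T-t)/n}\big)^n .
\]
This proves \eqref{exact}.

\emph{Sharpness.} We use payoffs and policies that depend only on $\tau=T-t$. In this variable, $J=J^\pi$ solves
\begin{equation}\label{ode}
J'=K\pi(g-J)-\lambda\HH(\pi),\qquad J(0)=g(0).
\end{equation}
Replacing $(g,\lambda)$ by $(cg,c\lambda)$ with $c>0$ leaves all the $\pi^k$ unchanged and multiplies $v$ and all the $J^k$ by $c$. So the supremum in \eqref{sharp} does not depend on $\lambda$, and we may let $\lambda\to0$.

Fix $\alpha\in(0,1)$ and $\tau_0\in(0,T)$. Put $h=(T-\tau_0)/n$, $\tau_k=\tau_0+kh$ and $\gamma=1-e^{-Kh}$. Define the negative, nondecreasing step function
\[
G=-\frac1{1-e^{-K\tau_0}}\ \text{ on }(0,\tau_0],\qquad G=-\alpha^k\gamma^{k-1}\ \text{ on }(\tau_{k-1},\tau_k],\quad1\le k\le n .
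\]
Let $\chi_0=\mathbf 1_{(0,\tau_0]}$ and $\chi_k=\mathbf 1_{(\tau_{k-1},T]}$ for $1\le k\le n$. Let $u_k$ solve $u_k'=K\chi_k(G-u_k)$ with $u_k(0)=0$. Then $u_0$ decreases from $0$ to $-1$ on $[0,\tau_0]$ and stays at $-1$. For $k\ge1$, $u_k$ vanishes on $[0,\tau_{k-1}]$ and decreases to $-(\alpha\gamma)^k$ at $\tau_k$. Consequently, for $0\le k<n$,
\begin{equation}\label{signs}
u_k>G\ \text{ on }(0,\tau_k],\qquad u_k<G\ \text{ on }(\tau_k,T].
\end{equation}
For the second inequality, note that $u_k(\tau_k)<-\alpha^{k+1}\gamma^k$, that $G$ is nondecreasing, and that $u_k(\tau)$ is an average of $u_k(\tau_k)$, with positive weight, and of the values of $G$ on $(\tau_k,\tau]$.

Choose smooth, uniformly bounded payoffs $g_\lambda\le0$ with $g_\lambda(0)=0$ and $g_\lambda\to G$ a.e.\ as $\lambda\to0$. Run \eqref{PI} with payoff $g_\lambda$, temperature $\lambda$ and $\pi^0=\chi_0$. If $\pi^k\to\chi_k$ a.e., then $J^k\to u_k$ uniformly, by \eqref{ode} and dominated convergence. If $k<n$, \eqref{signs} then gives $\pi^{k+1}\to\chi_{k+1}$ a.e. By induction, $J^n\to u_n$. Also $0\le v\le\lambda T\log2$, because $g_\lambda\le0$ and the policy $\pi\equiv0$ has value $0$. Thus
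\[
\lim_{\lambda\to0}\frac{\|v-J^n\|}{\|v-J^0\|}=\frac{\|u_n\|}{\|u_0\|}=(\alpha\gamma)^n .
\]
Letting $\alpha\to1$ and $\tau_0\to0$ proves \eqref{sharp}. \qed

\subsection{Proof of Lemma \ref{lem:mono}}

We begin with a comparison rule. Suppose that $\A u=H(\pi,g-u)$ and $\A\tilde u=H(\tilde\pi,g-\tilde u)$ on a time interval ending at $T$. Then
\begin{equation}\label{comp}
u(T,\cdot)\le\tilde u(T,\cdot)\quad\text{and}\quad\pi\ge\tilde\pi\ge\G\tilde u\qquad\Longrightarrow\qquad u\le\tilde u .
\end{equation}
Indeed, $H(\cdot,g-\tilde u)$ is concave with its maximum at $\G\tilde u$, so $H(\tilde\pi,g-\tilde u)\ge H(\pi,g-\tilde u)$. Hence $(\A+K\pi)(\tilde u-u)\ge0$, and the maximum principle applies.

Next we choose $\ug\le g$ with $\|g-\ug\|\le\omega_K$ and $\uJ^0\ge\ug$. Note that
\[
\uJ^0(T-s,x)=\E_{0,x}\Big[\int_0^sKe^{-(K+\rho)r}g(X_r)\dd r+e^{-(K+\rho)s}\ug(X_s)\Big].
\]
If $\omega_K=\kappa/K$, take $\ug=g-\kappa/K$. By the definition of $\kappa$, the right side is at least
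\[
\int_0^sKe^{-Kr}\big(g(x)-\kappa r\big)\dd r+e^{-Ks}\big(g(x)-\kappa s-\kappa/K\big)=g(x)-\kappa/K .
\]
Otherwise take $\ug=\bar g-\|g-\bar g\|$. By the Markov property, the right side equals $\bar g(x)-e^{-(K+\rho)s}\|g-\bar g\|\ge\ug(x)$. In both cases, Lemma \ref{lem:basic} gives $\uJ^n\ge\ug$ and $\underline\pi^{n+1}\le\underline\pi^n$ for all $n\ge0$.

\emph{Monotonicity in time.} Fix $h\in(0,T)$. On $[h,T]$, put $\tilde u_n(t,x)=\uJ^n(t-h,x)$ and $\tilde\pi^n(t,x)=\underline\pi^n(t-h,x)$. By time homogeneity, $\A\tilde u_n=H(\tilde\pi^n,g-\tilde u_n)$ and $\G\tilde u_n=\tilde\pi^{n+1}\le\tilde\pi^n$. Moreover, $\tilde u_n(T,\cdot)\ge\ug$. If $\underline\pi^n\ge\tilde\pi^n$, which is true for $n=0$, then \eqref{comp} gives $\uJ^n\le\tilde u_n$. As $\G$ reverses order, this implies $\underline\pi^{n+1}\ge\tilde\pi^{n+1}$. By induction, every $\uJ^n$ is nonincreasing in $t$.

\emph{Comparison with the original sequence.} We have $\G J^{n+1}=\pi^{n+2}\le\pi^{n+1}$ for $n\ge0$. If $\underline\pi^n\ge\pi^{n+1}$, which is true for $n=0$, then \eqref{comp} gives $\uJ^n\le J^{n+1}$, and so $\underline\pi^{n+1}\ge\pi^{n+2}$. Thus $\uJ^n\le J^{n+1}$ for all $n$. Finally, $(\A+q)(v-\underline v)=0$, where $q\in[0,K]$ is a difference quotient of $F$. Hence $v-\underline v\le\|g-\ug\|\le\omega_K$. \qed

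\subsection{Proof of Lemma \ref{lem:op}}

Put $h=u/2$, $p_j=q_j-q_{j+1}$, $S_j(s)=e^{-s(A+q_j)}$ and
\[
R_j=(h^{-1}+A+q_j)^{-1}=\int_0^\infty e^{-s/h}S_j(s)\dd s .
\]
By Trotter's product formula, $0\le S_j(s)f\le S_{j+1}(s)f\le e^{-sA}f$ for $f\ge0$.

We first dominate the semigroups by resolvents. Define
\[
\chi=(1+hA)e^{-hA}\phi,\qquad\psi=(1+hA)^{-1}|\chi| .
\]
Since $(1+y)e^{-y}\le1$ for $y\ge0$, the spectral theorem gives $\|\psi\|_2\le\|\chi\|_2\le\|\phi\|_2$. Since $(1+hA)^{-1}$ preserves positivity, $\psi\ge e^{-hA}\phi\ge S_j(h)\phi\ge0$. Furthermore, $\psi$ lies in the domain of $A$, and
\[
\frac{\mathrm d}{\mathrm ds}\,e^{-s/h}S_j(s)\psi=-e^{-s/h}S_j(s)\big(h^{-1}|\chi|+q_j\psi\big)\le0 .
\]
Restricting the integral that defines $R_j$ to $[0,h]$, we therefore get
\begin{equation}\label{dom}
R_j\psi\ge\frac he\,S_j(h)\psi\ge\frac he\,S_j(u)\phi .
\end{equation}

The resolvent identity reads $R_{j+1}-R_j=R_{j+1}p_jR_j$. As $R_{j+1}$ is self-adjoint and $R_{j+1}\psi\ge R_j\psi\ge0$,
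\[
\int p_j(R_j\psi)^2\dd x\le\langle R_{j+1}\psi,p_jR_j\psi\rangle=\langle\psi,R_{j+1}\psi\rangle-\langle\psi,R_j\psi\rangle .
\]
The right sides telescope, and $0\le\langle\psi,R_j\psi\rangle\le h\|\phi\|_2^2$. By the Cauchy--Schwarz inequality, $\sum_jp_j\le K$ and \eqref{dom},
\[
\Big\|\sum_jp_jS_j(u)\phi\Big\|_2^2\le K\sum_j\int p_j\big(S_j(u)\phi\big)^2\dd x\le\frac{Ke^2}{h^2}\,h\|\phi\|_2^2=\frac{2Ke^2}u\|\phi\|_2^2 .
\]
This is the assertion. \qed

\subsection{Proof of Theorem \ref{thm:sqrt}}

In this proof, $E_j$, $D_j$, $r_j$, $q_j$ and $p_j$ refer to the auxiliary sequence of Lemma \ref{lem:mono}. In particular, each $q_j=F'(g-\uJ^{j-1})$ is nondecreasing in $t$. With $z=g-\uJ^0\ge-2\|g\|$, we have
\[
r_0=F(z)-Kz=F(-z)\le2K\|g\|+\lambda\log2 .
\]
Fix $(t_0,x_0)$ and set $\delta=\exp\big(-n^2/(400(d+4)KT)\big)$. Since $KT\ge1$, by Lemma \ref{lem:mono} it suffices to prove
\begin{equation}\label{goal}
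E_n(t_0,x_0)\le C(1+KT)\|r_0\|\,\delta .
\end{equation}
The constant $C$ may change from line to line, with the dependence stated in the theorem.

\emph{Step 1: a pathwise majorant.} Given a Borel function $\phi:\R^d\to[0,1]$, put $\xi_0(t)=\phi(X_t)$ and, for $j\ge1$,
\[
\eta_j(t)=\int_t^Te^{-\int_t^sq_j(r,X_r)\dd r}\xi_{j-1}(s)\dd s,\qquad\xi_j(t)=p_j(t,X_t)\eta_j(t).
\]
Let $\Xi_j(t)=\int_t^T\xi_j(s)\dd s$. These quantities are nonnegative, linear in $\phi$, and depend only on the path after time $t$. Since $p_j\le q_j$, Fubini's theorem gives
\begin{equation}\label{Xi}
\Xi_j(t)\le\Xi_{j-1}(t)\le T,\qquad\text{and so}\qquad\xi_j(t)\le KT\qquad(j\ge1).
\end{equation}
For $0\le m<j$, let $\Sigma=\eta_{m+1}+\dots+\eta_j$. Along the path, $-\eta_k'=\xi_{k-1}-q_k\eta_k$ a.e., so
\[
-\Sigma'=\xi_m-\sum_{k=m+1}^{j-1}q_{k+1}\eta_k-q_j\eta_j\le\xi_m-q_j\Sigma .
\]
As $\Sigma(T)=0$ and $\eta_j\le\Sigma$, it follows that
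\begin{equation}\label{skip}
\xi_j(t)\le p_j(t,X_t)\int_t^Te^{-\int_t^sq_j(r,X_r)\dd r}\xi_m(s)\dd s\qquad(0\le m<j).
\end{equation}

Take $\phi\equiv1$ for the moment. The first two relations in \eqref{basic} and the Markov property give $r_j(t,x)\le\|r_0\|\,\E_{t,x}[\xi_j(t)]$ by induction. The third then gives $E_n(t_0,x_0)\le\|r_0\|\,\E_{t_0,x_0}[\Xi_n(t_0)]$.

Now split $1=\mathbf 1_B+\mathbf 1_{B^c}$, where $B$ is the ball with center $x_0$ and radius $\delta^{-1/2}$. By \eqref{Xi} and Chebyshev's inequality, the second part contributes at most $\int_{t_0}^T\mathbb P_{t_0,x_0}(X_s\notin B)\dd s\le C\delta$ to the last expectation. From now on $\phi=\mathbf 1_B$, so that $\|\phi\|_2\le C\delta^{-d/4}$. With $t_1=\min\{t_0+\delta,T\}$, \eqref{Xi} yields
\begin{equation}\label{split}
E_n(t_0,x_0)\le\|r_0\|\big(C\delta+KT\delta+\E_{t_0,x_0}[\Xi_n(t_1)]\big).
\end{equation}

\emph{Step 2: symmetrization.} The matrix $a=\sigma\sigma'$ is bounded and Lipschitz. Let $b^0_i$ be a bounded Borel version of $\frac12\sum_k\partial_ka_{ik}$. The function $\sigma'a^{-1}(b^0-b)$ is bounded. By Girsanov's theorem, there are measures $\Q_{t,x}$ equivalent to $\mathbb P_{t,x}$ up to time $T$, under which $X$ has drift $b^0$, and $\E^\Q_{t,x}[(\mathrm d\mathbb P/\mathrm d\Q)^2]\le C$. Since $\Xi_n\le T$,
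\begin{equation}\label{girs}
\E_{t_0,x_0}[\Xi_n(t_1)]\le C\big(\E^\Q_{t_0,x_0}[\Xi_n(t_1)]\big)^{1/2}.
\end{equation}
Under $\Q$, $X$ is the time-homogeneous diffusion generated by $-A=\frac12\nabla\cdot(a\nabla)$. We use the following classical facts \citep{Nash,Stroock}: $A$ is nonnegative and self-adjoint on $L^2(\R^d)$, the transition semigroup is $e^{-uA}$, and the transition density is bounded by $Cu^{-d/2}$. By Jensen's inequality, the last fact gives
\begin{equation}\label{nash}
\E^\Q_{t,x}[f(X_{t+u})]\le Cu^{-d/4}\|f\|_2\qquad\text{for all }x .
\end{equation}

\emph{Step 3: an $L^2$ estimate.} Let $f_j(t,x)=\E^\Q_{t,x}[\xi_j(t)]$, so that $f_0=\phi$. For Borel $f\ge0$, define
\[
\TT f(t,x)=\sum_{j\ge1}p_j(t,x)\int_t^T\E^\Q_{t,x}\Big[e^{-\int_t^sq_j(t,X_r)\dd r}f(s,X_s)\Big]\dd s .
\]
Here the time argument of $q_j$ is frozen at $t$. Since $q_j(r,\cdot)\ge q_j(t,\cdot)$ for $r\ge t$, \eqref{skip} and the Markov property give
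\begin{equation}\label{sum}
\sum_{j>m}f_j\le\TT f_m\qquad\text{for every }m\ge0 .
\end{equation}
By the Feynman--Kac formula, the expectation in $\TT f$ equals $e^{-(s-t)(A+q_j(t,\cdot))}f(s,\cdot)$ a.e.\ when $f(s,\cdot)\in L^2$. Lemma \ref{lem:op} and Minkowski's inequality therefore yield
\[
\|\TT f(t,\cdot)\|_2\le e\sqrt{2K}\int_t^T\frac{\|f(s,\cdot)\|_2}{\sqrt{s-t}}\dd s .
\]
Set $\theta=n/(400KT)$, $\beta=196K\theta^2$ and $\|f\|_*=\sup_te^{-\beta(T-t)}\|f(t,\cdot)\|_2$. As $\int_0^\infty u^{-1/2}e^{-\beta u}\dd u\le1.8/\sqrt\beta$, we obtain
\begin{equation}\label{contr}
\|\TT f\|_*\le7\sqrt{K/\beta}\,\|f\|_*=\frac{\|f\|_*}{2\theta}.
\end{equation}

Define $w_0=1$ and $w_j=\theta\sum_{m<j}w_m$, so that $\sum_{j=0}^nw_j=(1+\theta)^n$. Let $V=\sum_{j=0}^nw_jf_j$. By \eqref{sum} with $m=0$ and \eqref{contr}, $\|V\|_*<\infty$. By \eqref{sum} again,
\[
V=\phi+\theta\sum_{m=0}^{n-1}w_m\sum_{j=m+1}^nf_j\le\phi+\theta\,\TT V .
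\]
Hence $\|V\|_*\le2\|\phi\|_2\le C\delta^{-d/4}$.

\emph{Step 4: conclusion.} By \eqref{Xi} and \eqref{nash},
\[
(1+\theta)^n\,\E^\Q_{t_0,x_0}[\Xi_n(t_1)]\le\sum_{j=0}^nw_j\E^\Q_{t_0,x_0}[\Xi_j(t_1)]=\int_{t_1}^T\E^\Q_{t_0,x_0}[V(s,X_s)]\dd s\le Ce^{\beta T}\delta^{-d/2}.
\]
Since $\theta\le1/400$, we have $\log(1+\theta)\ge0.99\,\theta$, and so
\[
\beta T-n\log(1+\theta)\le\Big(\frac{196}{400^2}-\frac{0.99}{400}\Big)\frac{n^2}{KT}=-\frac{n^2}{800KT}=\frac{d+4}2\log\delta .
\]
Thus $\E^\Q_{t_0,x_0}[\Xi_n(t_1)]\le C\delta^2$. Together with \eqref{split} and \eqref{girs}, this proves \eqref{goal}. \qed

\subsection{Proof of Corollary \ref{cor}}

Take $n=N_K-1$ in \eqref{sqrt}, which is allowed for large $K$. The last term is at most $C(\|g\|+1)K^{-2}$, which is at most $1/K$ for large $K$. This proves the first bound.

The second is a Newton estimate based on $F''\le(K/\lambda)F'$, an inequality of the type used by \cite{Bach}. It gives $F'(z-s)\ge e^{-Ks/\lambda}F'(z)$ for $s\ge0$. With $z_n=g-J^n$ and $y_n=K\|E_n\|/\lambda$,
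\begin{align*}
(\A+q_{n+1})E_{n+1}&=F(z_n-E_n)-F(z_n)+F'(z_n)E_n\\
&=\int_0^{E_n}\big(F'(z_n)-F'(z_n-s)\big)\dd s\le q_{n+1}\frac\lambda K\big(y_n-1+e^{-y_n}\big).
\end{align*}
By the maximum principle, $y_{n+1}\le y_n-1+e^{-y_n}$. So $y_n$ is nonincreasing, and it falls by at least $1/2$ per step while $y_n\ge1$. Since $y_{N_K}\le(\kappa+1)/\lambda$, we have $y_n\le1$ after $\lceil2(\kappa+1)/\lambda\rceil$ further steps. The inequality $y_{n+1}/2\le(y_n/2)^2$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $M=2\|g\|+\lambda_0T\log2$, so that $J^\pi-g\le M$ by \eqref{apriori}. We use two simple facts. First, $J^n\le g$ at a point if and only if $\pi^{n+1}\ge1/2$ there. Second, $v(0,x)\ge V_E(x):=e^{-\rho T}\E_{0,x}[g(T,X_T)]$, the value of $\pi\equiv0$.

\begin{lemma}\label{lem:speed}
Let $X_t=X_0+bt+\sigma W_t$, with constant $b\in\R^d$ and scalar $\sigma>0$. Suppose that $g=g(x)$ is $C^2$ on an open set $O$, and that $\LL g-\rho g+\lambda_0\log2\le-c_0<0$ on $O$. Put $\Delta=4\sigma\log K/\sqrt K$. If $\pi^0\equiv1/2$ and $K$ is large enough, then for all $\lambda\le\lambda_0$, $n\ge0$ and $t\in[0,T]$,
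\[
J^n(t,x)\le g(x)\qquad\text{whenever }\operatorname{dist}(x,O^c)>(n+1)\Delta .
\]
\end{lemma}

\begin{proof}
By induction on $n$, it suffices to show the following. If the closed ball with center $x$ and radius $\Delta$ lies in $O$, and $\pi\ge1/2$ on this ball at all times, then $J^\pi(t,x)\le g(x)$.

Let $\tau=T-t>0$, and let $t+\zeta$ be the exit time from the ball. The strong Markov property and It\^o's formula give
\begin{align*}
J^\pi(t,x)-g(x)&=\E_{t,x}\Big[\int_t^{t+\zeta\wedge\tau}\Lambda_s\big(\LL g-\rho g-\lambda\HH(\pi)\big)(s,X_s)\dd s\Big]\\
&\quad+\E_{t,x}\big[\Lambda_{t+\zeta}(J^\pi-g)(t+\zeta,X_{t+\zeta});\,\zeta<\tau\big].
\end{align*}
For $s\le\zeta\wedge\tau$ we have $e^{-(K+\rho)s}\le\Lambda_{t+s}\le e^{-Ks/2}$. Hence
\[
J^\pi(t,x)-g(x)\le-c_0\frac{1-e^{-(K+\rho)\tau}}{K+\rho}+\Big(M+\frac{c_0}K\Big)\E_{t,x}\big[e^{-K\zeta/2};\,\zeta<\tau\big].
\]
Put $y=K/2+1/\tau$ and take $K\ge\rho$. Since $1-e^{-z}\ge z/(1+z)$, the first term is at most $-c_0/(4y)$. The last expectation is at most $e\,\E_{t,x}[e^{-y\zeta}]$.

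Choose a finite set $\mathcal N$ of unit vectors with $\max_{\ell\in\mathcal N}\ell\cdot z\ge|z|/2$ for all $z\in\R^d$. For large $K$ we have $\sqrt y\ge2|b|/\sigma$, and then
\[
e^{-ys}\sum_{\ell\in\mathcal N}\exp\big(\sqrt y\,\ell\cdot(X_{t+s}-x)/\sigma\big),\qquad s\ge0,
\]
is a nonnegative supermartingale. Optional stopping gives $\E_{t,x}[e^{-y\zeta}]\le|\mathcal N|K^{-2\mu}$, where $\mu=\sqrt{y/K}\ge2^{-1/2}$. For large $K$, the function $\mu^2K^{1-2\mu}$ decreases on this range, so $y\,\E_{t,x}[e^{-y\zeta}]\le|\mathcal N|K^{1-\sqrt2}$. Therefore
\[
y\big(J^\pi(t,x)-g(x)\big)\le-\frac{c_0}4+e\Big(M+\frac{c_0}K\Big)|\mathcal N|K^{1-\sqrt2},
\]
which is negative for large $K$, uniformly in $t$, $x$, $\pi$ and $\lambda\le\lambda_0$.
\end{proof}

(a) On $O=(-\infty,\log\Gamma)$ we have $\LL g-\rho g=-\rho\Gamma$, so Lemma \ref{lem:speed} applies. Since $V_E(\log\Gamma)>0=g(\log\Gamma)$, continuity gives $x_0\in O$ with $V_E(x_0)>g(x_0)$. As long as $(n+1)\Delta<\log\Gamma-x_0$, we get $v(0,x_0)-J^n(0,x_0)\ge V_E(x_0)-g(x_0)$.

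(b) Let $L=1+\lambda_0T$ and $R=\sqrt{dT}/4$. Choose a smooth $g\ge-L/4$ with $g(x)=-L|x|^2/(dT)$ for $|x|\le R$ and $g(x)=7L$ for $|x|\ge2R$. On $O=\{|x|<R\}$ we have $\LL g=-L/T<-\lambda_0\log2$. By Lemma \ref{lem:speed}, $J^n(0,0)\le0$ whenever $(n+1)\Delta<R$, which is the stated range of $n$. On the other hand, $\E|W_T|^4\le3(dT)^2$, so the Paley--Zygmund inequality gives $\mathbb P(|W_T|^2>dT/4)\ge3/16$. Hence $v(0,0)\ge L(21/16-1/4)\ge1$.

(c) Choose a smooth $g$ with $g'=-1-\lambda_0\log2$ on $[0,T/2]$ and $g(T)=g(0)+1$. All the iterates depend on $t$ only. Put $h=4\log K/K$. If $\pi\ge1/2$ on $[t,t+h]\subset[0,T/2]$, then
\begin{align*}
J^\pi(t)-g(t)&=\int_t^{t+h}\Lambda_s\big(g'-\lambda\HH(\pi)\big)(s)\dd s+\Lambda_{t+h}(J^\pi-g)(t+h)\\
&\le-\frac{1-K^{-4}}K+\frac M{K^2},
\end{align*}
which is negative for large $K$. By induction, $J^n\le g$ on $[0,T/2-(n+1)h]$. This interval contains $0$ when $n+1\le KT/(8\log K)$, while $v(0)\ge g(T)=g(0)+1$. \qed

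\end{document}
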